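# Gap-Adapted Sampling for Functional Principal Subspaces: Minimax Rates for Randomized FPCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized functional principal component analysis (FPCA) approximates the leading $R$-dimensional eigenspace of a large dataset from $C$ sampled and reweighted curves. He and Yan bounded its operator norm error under their functional principal subspace sampling probability (FunPrinSS). We improve this bound and show that FunPrinSS itself is suboptimal, as are leverage and ridge leverage sampling. We propose a probability that concentrates on the eigen-directions near the eigengap, and prove a finite sample bound for it on arbitrary datasets. Its leading term is governed by a factorization norm of a matrix of inverse relative eigengaps. For every spectrum, this norm determines the minimax asymptotic mean squared error over all sampling probabilities within a factor $O(1+\log R)$. For polynomial and exponential eigenvalue decay, the bounds match up to constants. The subsample size needed for a small error $\epsilon$ is then of order $R^2/\epsilon^2$ and $1/\epsilon^2$, respectively. The earlier probabilities need at least order $R$ times more curves, and the earlier theorem asks for at least order $R^2\log R$ times more. A pilot algorithm attains the new bound up to logarithmic factors without a full sample eigendecomposition.

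## 1. Introduction

Spectroscopic surveys and remote sensing produce millions of densely observed curves. FPCA is usually the first step in their analysis, and it is expensive at this scale. Randomized algorithms lower the cost by running FPCA on a weighted subsample. This work asks how accurate the resulting principal subspace can be, and which sampling probability achieves that accuracy.

### 1.1. Review of Functional Principal Subspace Sampling

Let $x_1,\dots,x_N$ be fixed elements of a real Hilbert space. All operators below act on their span, whose dimension is denoted by $J$. Write

$$\hat{\mathcal C}=\frac1N\sum_{n=1}^N x_n\otimes x_n=\sum_{j=1}^J\lambda_j\,\theta_j\otimes\theta_j,\qquad x_n=\sum_{j=1}^J\lambda_j^{1/2}\xi_{nj}\theta_j,$$

with $\lambda_1\ge\dots\ge\lambda_J>0$. The scores satisfy $N^{-1}\sum_n\xi_{nj}\xi_{nk}=1\{j=k\}$. The target is $\hat{\mathcal P}=\sum_{j\le R}\theta_j\otimes\theta_j$.

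Randomized FPCA draws independent indices $n_1,\dots,n_C$ from a probability $p=(p_n)$ and forms

$$\tilde{\mathcal C}=\frac1C\sum_{i=1}^C\frac{x_{n_i}\otimes x_{n_i}}{Np_{n_i}}.\tag{1.1}$$

It returns the projection $\tilde{\mathcal P}$ onto the leading $R$ eigenfunctions of $\tilde{\mathcal C}$. To settle ties, only eigenvalues strictly above the $(R+1)$-th are kept. Set

$$g=\lambda_R-\lambda_{R+1},\qquad G=\frac{\lambda_R}{g},\qquad \Delta_R=\sum_{s>R}\frac{\lambda_s}{\lambda_{R+1}},\qquad d=\sum_j\min\Big\{1,\frac{\lambda_j}{\lambda_R}\Big\},$$

so that $R\le d\le R+\Delta_R$. The FunPrinSS probability of He and Yan (2021) is

$$p_n^{\rm Fun}=\frac1{Nd}\sum_j\min\{1,\lambda_j/\lambda_R\}\,\xi_{nj}^2 .$$

Their main theorem assumes $p\ge p^{\rm Fun}/\beta$. For large $C$ it gives, with probability $1-\delta$,

$$\|\tilde{\mathcal P}-\hat{\mathcal P}\|\le\epsilon_0+\frac{K_R\lambda_1^2}{g^2}\epsilon_0^2,\qquad \epsilon_0\asymp G(R+\Delta_R)\sqrt{\frac{\beta\log\{12(R+\Delta_R)/\delta\}}{C}},\tag{1.2}$$

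where $K_R=15\{1+2(\lambda_1-\lambda_R)/(\pi g)\}$.

### 1.2. Limitation of Monotone Sampling Rules

Part of the loss in (1.2) comes from its proof. FunPrinSS is within a factor of two of ridge leverage sampling with ridge $\lambda_R$ (Alaoui and Mahoney, 2015; Cohen, Musco and Musco, 2017). The standard analysis of that scheme can be combined with relative perturbation theory (Veselić and Slapničar, 1993; Jirak and Wahl, 2022). This gives an error of order $G\sqrt{d\log(2d)/C}$. We record this consequence of known tools in Corollary 7(b) and take it as the benchmark.

The remaining loss comes from the probability. Call a rule *monotone* if $p_n\propto\sum_j\psi(\lambda_j)\xi_{nj}^2$ for a nondecreasing $\psi\ge0$. Squared norm sampling, leverage sampling, rank-$R$ leverage sampling, ridge leverage sampling and FunPrinSS are all monotone.

Consider a toy dataset with $J=R+1$. Suppose that $R-1$ groups of curves are multiples of $\theta_1,\dots,\theta_{R-1}$, and that two further groups are multiples of $\lambda_R^{1/2}\theta_R\pm\lambda_{R+1}^{1/2}\theta_{R+1}$. Small errors in the weights of the first $R-1$ groups do not move the principal subspace. An imbalance between the last two groups rotates it. Yet a monotone rule gives those two groups total probability at most $2/(R+1)$.

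### 1.3. Contributions of This Work

We keep the estimator (1.1) and impose no distributional assumption on the data. The results are as follows.

(i) Theorem 6 bounds the error for an arbitrary probability, with no factor $\lambda_1/\lambda_R$. For the proposed *gap-adapted* probability, the leading term is $\sqrt{\Gamma^*/C}$, where $\Gamma^*$ depends only on the eigenvalues.

(ii) Theorem 8 shows that, for every spectrum, no probability improves the asymptotic constant $\Gamma^*$ by more than $O(1+\log R)$ in the worst case. Theorem 9 gives a lower bound at every subsample size, with an extra factor $R$ for monotone rules.

(iii) Proposition 11 gives an end-to-end guarantee when the probability is estimated from pilot subsamples.

The table lists the order of the worst-case subsample size for error $\epsilon<1/18$ with probability $0.99$. Here $R\ge2$, and the constants depend on $\alpha>1$ or $q\in(0,1)$.

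| | $\lambda_j=j^{-\alpha}$ | $\lambda_j=q^j$ |
|---|---|---|
| Bound (1.2), sufficient | $(R^4\epsilon^{-2}+R^{3\alpha+7}\epsilon^{-1})\log R$ | $(R^2\epsilon^{-2}+R^2q^{-3R}\epsilon^{-1})\log R$ |
| Benchmark, sufficient | $R^3\epsilon^{-2}\log R$ | $R\epsilon^{-2}\log R$ |
| Any monotone rule, necessary | $R^3\epsilon^{-2}$ | $R\epsilon^{-2}$ |
| **Gap-adapted, sufficient** | $R^2\epsilon^{-2}+R^2\epsilon^{-1}\log^2R$ | $\epsilon^{-2}+R\epsilon^{-1}\log R$ |
| **Any probability, necessary** | $R^2\epsilon^{-2}$ | $\epsilon^{-2}$ |

Optimal subsampling in the sense of Wang, Zhu and Ma (2018) minimizes the trace of an asymptotic covariance. Here that would mean the first order Hilbert–Schmidt error, which is also the heuristic behind FunPrinSS. We treat the operator norm and control the higher order terms. Jirak and Wahl (2022) and Dinh, Le and Ho (2026) obtain refined results for spectral projections from i.i.d. data under moment conditions, where there is no sampling design to choose. Qing (2026) treats uniform column sampling of an incoherent low rank matrix.

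Throughout, $r$ ranges over $1,\dots,R$ and $s$ over $R+1,\dots,J$. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. The letter $c$ denotes positive absolute constants, and $h=1+\log R$. Section 2 constructs the probability, Section 3 states the theory, and the appendices contain the proofs.

## 2. Gap-Adapted Sampling for FPCA

### 2.1. Admissible Spectral Weights

The only assumption, in force from now on, is the following.

**Condition 1.** $R<J$ and $\lambda_R>\lambda_{R+1}$.

When $R=J$, the error is zero as soon as the subsample spans the data.

The sensitivity of the subspace to the pair $(r,s)$ is the entry

$$\omega_{rs}=\frac{\sqrt{\lambda_r\lambda_s}}{\lambda_r-\lambda_s}$$

of an $R\times(J-R)$ matrix $\Omega$. Write $\omega=\omega_{R,R+1}$, $\omega_r=\omega_{r,R+1}$ and $\omega_s=\omega_{R,s}$. With $t_r=\lambda_{R+1}/\lambda_r$ and $t_s=\lambda_s/\lambda_R$, put

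$$v=\sum_j\omega_j^2=\sum_j\frac{t_j}{(1-t_j)^2}.$$

Call weights $f=(f_1,\dots,f_J)$ *admissible* if there are vectors $u_j,w_j$ in some Hilbert space such that

$$\|u_j\|\le1,\qquad\|w_j\|^2\le f_j,\qquad\omega_{rs}=\langle u_r,w_s\rangle=\langle w_r,u_s\rangle\quad\text{for all }r,s.\tag{2.1}$$

Measure the distance of an index from the gap by $m_r=R+1-r$ and $m_s=\min\{s-R,R\}$. Let $h_j=1+\log m_j$ and define

$$\Gamma=\min_{f\text{ admissible}}\sum_jf_j,\qquad\Gamma^*=\min_{f\text{ admissible}}\sum_jh_jf_j .$$

Both are semidefinite programs in the Gram matrix of the vectors, and $\Gamma\le\Gamma^*\le h\Gamma$. The quantity $\Gamma$ is the sum of the squared factorization norms $\gamma_F$ of $\Omega$ and $\Omega^T$. This norm is familiar from differential privacy (Edmonds, Nikolov and Ullman, 2020; Nikolov and Tang, 2023). Nearly optimal weights have a closed form.

**Lemma 2.** (a) The weights $f_j=h^2\omega_j^2$ are admissible, and $v\le\Gamma\le h^2v$.

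(b) The weights $f_j=2G^{1/2}t_j(1-t_j)^{-3/2}$ are admissible.

### 2.2. Gap-Adapted Sampling Probability

Let $\mu=(\lambda_R+\lambda_{R+1})/2$ and

$$\kappa_j=\frac{\lambda_j}{|\lambda_j-\mu|},\qquad\rho=\sum_j\kappa_j .$$

The sum $\rho$ is a version of the relative rank of Jirak and Wahl. Directly from the definition,

$$\kappa_r\ge1,\qquad\kappa_j\le2G\min\{1,\lambda_j/\lambda_R\},\qquad\rho\le2Gd.\tag{2.2}$$

Let $f^*$ attain $\Gamma^*$. The *gap-adapted probability* is

$$p_n^{\rm Gap}=\frac1{2N}\sum_j\Big(\frac{h_jf_j^*}{\Gamma^*}+\frac{\kappa_j}{\rho}\Big)\xi_{nj}^2.\tag{2.3}$$

The first part controls the linear error. The second part keeps the sampled eigenvalues away from $\mu$ and controls the remainder.

### 2.3. Implementation of Gap-Adapted Sampling

Like FunPrinSS, (2.3) depends on the unknown eigendecomposition. Algorithm 1 locates the gap at successively finer resolutions $\tau$. For the current pilot estimate $\check{\mathcal C}$, let $\check\lambda_j$ be its eigenvalues and $\check{\mathcal P}$ its leading rank-$R$ projection. Set

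$$\check{\mathcal D}=|\check{\mathcal C}-\check\lambda_RI|+\tau I .$$

> **Algorithm 1: Estimating a Gap-Adapted Probability**
>
> **Input:** the dataset, $R$ and $C$.
>
> 1. Set $\check{\mathcal C}=0$ and $\tau=N^{-1}\sum_n\|x_n\|^2$.
> 2. Draw $C$ curves with $p_n\propto\langle x_n,\check{\mathcal D}^{-1}x_n\rangle$. Replace $\check{\mathcal C}$ by the resulting estimate (1.1), and halve $\tau$.
> 3. If $\tau>\check\lambda_R-\check\lambda_{R+1}$, return to Step 2.
>
> **Output:** the average of the three probabilities proportional to $\langle x_n,\check{\mathcal D}^{-1}x_n\rangle$, $\|\check{\mathcal P}\check{\mathcal D}^{-1}x_n\|^2$ and $\|(I-\check{\mathcal P})\check{\mathcal D}^{-1}x_n\|^2$.

**Remark 3.** Refining scores along a decreasing regularization path is borrowed from ridge leverage algorithms (Kapralov et al., 2014; Rudi et al., 2018). Here the shift lies inside the spectrum. The shifted operator is indefinite, so a different stability argument is needed.

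**Remark 4.** Suppose the curves are vectors of length $L$ and $C\le N$. Every score has the form $\|\phi(\check{\mathcal C})x_n\|^2$ and is needed only within a constant factor. At a fixed confidence level, a Gaussian sketch with $O(\log(NM))$ rows achieves this in all of $M$ rounds. The total cost is then $O\big(M\{NL\log(NM)+CL\min(C,L)\}\big)$. Proposition 11 bounds $M$.

## 3. Theoretical Analysis of Randomized FPCA with Gap-Adapted Sampling

All probabilities and expectations refer to the subsampling.

### 3.1. Operator Perturbation Theory

Let $\mathcal E=\tilde{\mathcal C}-\hat{\mathcal C}$. The linear part of $\tilde{\mathcal P}-\hat{\mathcal P}$ is

$$L_R(\mathcal E)=\sum_{r,s}\frac{\langle\theta_r,\mathcal E\theta_s\rangle}{\lambda_r-\lambda_s}(\theta_r\otimes\theta_s+\theta_s\otimes\theta_r).$$

We measure $\mathcal E$ relative to $\mathcal D=|\hat{\mathcal C}-\mu I|$, through $\eta=\|\mathcal D^{-1/2}\mathcal E\mathcal D^{-1/2}\|$. The next lemma follows the approach of Veselić and Slapničar (1993). Proposition 1 of Jirak and Wahl (2022) is a Hilbert–Schmidt analogue.

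**Lemma 5.** We have $\|L_R(\mathcal E)\|\le\eta/2$. If $\eta\le1/2$, then

$$\|\tilde{\mathcal P}-\hat{\mathcal P}\|\le\eta\qquad\text{and}\qquad\|\tilde{\mathcal P}-\hat{\mathcal P}-L_R(\mathcal E)\|\le\eta^2 .$$

### 3.2. Main Results

Let $p_n>0$ whenever $x_n\ne0$, and let $f$ be admissible. Define

$$V(p)=\max_{n:\,x_n\ne0}\frac{\sum_jh_jf_j\xi_{nj}^2}{Np_n},\qquad B(p)=\max_{n:\,x_n\ne0}\frac{\sum_j\kappa_j\xi_{nj}^2}{Np_n}.$$

**Theorem 6.** Let $C\ge1$, $\delta\in(0,1)$ and $\ell=\log(24d/\delta)$. With probability at least $1-\delta$,

$$\|\tilde{\mathcal P}-\hat{\mathcal P}\|\le\min\left\{\sqrt{\frac{8V(p)\log(4/\delta)}{C}}+\frac{25\,G\,B(p)\,\ell}{C},\ \ 5\sqrt{\frac{G\,B(p)\,\ell}{C}}\right\}.$$

**Corollary 7.** Each of the following holds with probability at least $1-\delta$.

(a) If $p\ge p^{\rm Gap}/\beta$, then

$$\|\tilde{\mathcal P}-\hat{\mathcal P}\|\le\min\left\{4\sqrt{\frac{\beta\,\Gamma^*\log(4/\delta)}{C}}+\frac{50\,\beta G\rho\,\ell}{C},\ \ 8\sqrt{\frac{\beta G\rho\,\ell}{C}}\right\}.$$

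(b) If $p\ge p^{\rm Fun}/\beta$, then $\|\tilde{\mathcal P}-\hat{\mathcal P}\|\le8G\sqrt{\beta d\ell/C}$.

*Proof.* In (a), take $f=f^*$, so that $V(p)\le2\beta\Gamma^*$ and $B(p)\le2\beta\rho$. In (b), (2.2) gives $B(p)\le2\beta Gd$. ∎

Part (b) replaces $R+\Delta_R$ in (1.2) by $\sqrt d$ and removes the second term. By (2.2), part (a) is never worse than part (b), up to a constant.

### 3.3. Lower Bounds

Fix $R$ and the eigenvalues. Define the minimax asymptotic mean squared error

$$\mathfrak M=\sup_{\text{datasets}}\ \inf_{p>0}\ \lim_{C\to\infty}C\,\mathbb E\|\tilde{\mathcal P}-\hat{\mathcal P}\|^2,$$

where the supremum is over datasets with these eigenvalues. The probability may use complete knowledge of the dataset.

**Theorem 8.** (a) For every spectrum there are datasets, with $N$ arbitrarily large, such that every $p>0$ and every $C\ge B(p)\log(24d)$ satisfy

$$\big(\mathbb E\|\tilde{\mathcal P}-\hat{\mathcal P}\|^2\big)^{1/2}\ge\sqrt{\frac{\Gamma}{2C}}-\frac{c\,G\,B(p)\log(24d)}{C}.$$

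(b) The limit defining $\mathfrak M$ exists, and

$$\Gamma/2\ \le\ \mathfrak M\ \le\ c\,\Gamma^*\ \le\ c\,(1+\log R)\,\Gamma .$$

(c) In addition, $c\,\mathfrak M\ge\sum_{m=1}^{\min(R,J-R)}\omega_{R+1-m,R+m}^2(1+\log m)$.

The next bound holds for all $C$. It also allows probabilities that discard curves.

**Theorem 9.** For every spectrum there are datasets, with $N$ arbitrarily large, such that every probability $p$ and every $C\ge1$ satisfy

$$\mathbb P\Big(\|\tilde{\mathcal P}-\hat{\mathcal P}\|\ge\tfrac1{18}\min\{1,\omega/\sqrt C\}\Big)\ge\tfrac1{50}.$$

For uniform sampling and for every monotone rule, $\omega$ can be replaced by $\omega\sqrt{(R+1)/2}$.

**Corollary 10.** The following hold uniformly in $R<J$, with constants depending only on $\alpha$ or $q$.

(a) If $\lambda_j=j^{-\alpha}$ with $\alpha>1$, then $\mathfrak M\asymp\Gamma^*\asymp\omega^2\asymp R^2$. Also $G\asymp d\asymp R$ and $\rho\lesssim Rh$.

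(b) If $\lambda_j=q^j$ with $0<q<1$, then $\mathfrak M\asymp\Gamma^*\asymp\omega^2\asymp G\asymp1$ and $\rho\asymp d\asymp R$.

(c) If $J=2R$, $\lambda_1=\lambda_R$ and $\lambda_{R+1}=\lambda_{2R}$, then $\Gamma=2R\omega^2$ and $\mathfrak M\asymp\Gamma^*\asymp h\Gamma$.

Parts (a) and (b), with Corollary 7 and Theorem 9, give the table in Section 1.3. They show that the lower end of Theorem 8(b) is attained. Part (c) shows that the upper end is attained too.

The optimality claims concern the $C^{-1/2}$ term. We do not show that the $C^{-1}$ term in Corollary 7(a) is necessary. For polynomial decay, it is dominated once $\epsilon\le h^{-2}$. The lower bounds apply to the estimator (1.1), and do not cover dependent draws or refitted weights.

### 3.4. Theoretical Justification of Algorithm 1

**Proposition 11.** Let $M=\lceil\log_2(2\operatorname{tr}\hat{\mathcal C}/g)\rceil$ and $\ell'=\log(24Md/\delta)$. Suppose $C\ge c_0MG\rho\ell'$, where $c_0$ is a sufficiently large absolute constant. With probability at least $1-\delta$, Algorithm 1 stops within $M$ rounds, and $C$ fresh draws from its output give

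$$\|\tilde{\mathcal P}-\hat{\mathcal P}\|\le c\,h^{3/2}\left(\sqrt{\frac{v\log(8/\delta)}{C}}+\frac{G\rho\,\ell'}{C}\right).$$

Since $v\le\Gamma\le2\mathfrak M$, the leading term is within $O(h^{3/2})$ of the minimax error for $C$ draws, for every spectrum. At most $(M+1)C$ curves are drawn in total.

## Appendix A. Concentration Inequalities

We use Theorem 7.3.1 of Tropp (2015). Let $S$ be a sum of independent centered matrices of norm at most $b$. Suppose $\mathbb ESS^T\preceq V_1$ and $\mathbb ES^TS\preceq V_2$, and put $\sigma^2=\max(\|V_1\|,\|V_2\|)$. Then, for $t\ge\sigma+b/3$,

$$\mathbb P(\|S\|\ge t)\le\frac{4\operatorname{tr}V_1+4\operatorname{tr}V_2}{\sigma^2}\exp\Big(-\frac{t^2/2}{\sigma^2+bt/3}\Big).$$

**Lemma 12.** Let $y_1,\dots,y_C$ be i.i.d. vectors with $\|y_i\|^2\le B$. Suppose $K=\mathbb Ey_iy_i^T$ has $\|K\|\le\kappa$ and $\operatorname{tr}K\le\kappa d$. For $x\ge1$, with probability at least $1-12de^{-x}$,

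$$\Big\|\frac1C\sum_iy_iy_i^T-K\Big\|\le\sqrt{\frac{2\kappa Bx}{C}}+\frac{2Bx}{3C}.$$

*Proof.* Take $b=B/C$, $V_2=BK/C$ and $V_1=BK'/C$. Here $K'$ is $K$ with one largest eigenvalue raised to $\kappa$. Then $\sigma^2=\kappa B/C$, and the prefactor is at most $4(2d+1)\le12d$. ∎

The next lemma charges each coordinate its own logarithm. Such weights are known for Gaussian matrices with independent entries (van Handel, 2017). Our entries are dependent, so we use the following consequence of Lieb's theorem (Tropp, 2015, Corollary 3.4.2). For a fixed symmetric $A$ and a random symmetric $Y$,

$$\mathbb E\operatorname{tr}e^{A+Y}\le\operatorname{tr}\exp(A+\log\mathbb Ee^Y).\tag{A.1}$$

**Lemma 13.** Put $\ell_j=2\log(4m_j/\delta)$, $H_1=\operatorname{diag}(\ell_r)$ and $H_2=\operatorname{diag}(\ell_s)$. Let $Z,Z_1,\dots,Z_C$ be i.i.d. centered $R\times(J-R)$ matrices with

$$\mathbb EZH_2Z^T\preceq WI,\qquad\mathbb EZ^TH_1Z\preceq WI,\qquad\|H_1^{1/2}ZH_2^{1/2}\|^2\le CW .$$

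Then $\|C^{-1}\sum_iZ_i\|\le2\sqrt{W/C}$ with probability at least $1-\delta/2$.

*Proof.* Let $H=\operatorname{diag}(H_1,H_2)$, $\ell_*=2\log(4R/\delta)$ and

$$Y_i=\frac1{\sqrt{CW}}H^{1/2}\begin{pmatrix}0&Z_i\\Z_i^T&0\end{pmatrix}H^{1/2},\qquad\Sigma=\sum_i\mathbb EY_i^2 .$$

The hypotheses give $\|Y_i\|\le1$ and $\Sigma\preceq H$. The two diagonal blocks of $\Sigma$ have equal traces, which are therefore at most $R\ell_*$.

Since $e^y\le1+y+y^2$ on $[-1,1]$, we have $\log\mathbb Ee^{Y_i}\preceq\mathbb EY_i^2$. Put $T=\sum_iY_i-\Sigma-H$ and $k=\max(J-2R,0)$. Applying (A.1) to each $Y_i$ in turn gives

$$\mathbb E\operatorname{tr}e^T\le\operatorname{tr}e^{-H}\le\pi^2\delta^2/48+ke^{-\ell_*}.$$

We remove the term involving $k$ by interlacing. The principal submatrix of $T$ on the indices $j>2R$ is $-\ell_*I-\Sigma'$, where $\Sigma'\succeq0$ and $\operatorname{tr}\Sigma'\le R\ell_*$. Its eigenvalues are at most $-\ell_*$, and their exponentials sum to at least $b_0=e^{-\ell_*}(k-R\ell_*)$. The $k$ largest eigenvalues of $T$ dominate them one by one.

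Hence $\operatorname{tr}e^T-b_0\ge0$ always, and $\operatorname{tr}e^T-b_0\ge1-e^{-\ell_*}\ge15/16$ when $\lambda_{\max}(T)\ge0$. Both statements also hold if $k=0$. Markov's inequality and $\ell_*\le e^{\ell_*/2}$ give

$$\mathbb P(\lambda_{\max}(T)\ge0)\le\frac{16}{15}\Big(\frac{\pi^2\delta^2}{48}+R\ell_*e^{-\ell_*}\Big)\le\frac{16}{15}\Big(\frac{\pi^2}{48}+\frac14\Big)\delta\le\frac\delta2 .$$

Outside this event, $\sum_iY_i\preceq2H$. Conjugating by $H^{-1/2}$ gives $\|\sum_iZ_i\|\le2\sqrt{CW}$. ∎

## Appendix B. Proof of Lemma 2

Let $b_k=\binom{2k}{k}4^{-k}$ for $k\ge0$, and $b_k=0$ for $k<0$. We use

$$\sum_kb_kt^k=(1-t)^{-1/2},\qquad\sum_k(2k+1)b_kt^k=(1-t)^{-3/2},$$

and Wallis' bounds $1/2\le(2k+1)b_k^2\le1$ for $k\ge0$.

(a) By (2.1), admissible weights satisfy $f_j\ge\omega_j^2$. Thus $\Gamma\ge v$.

For admissibility we use the square root factorization of the summation matrix (see Henzinger, Upadhyay and Upadhyay, 2023). The vectors $a_r=(b_{l-r})_{l=1}^R$ and $a'_k=(b_{k-l})_{l=1}^R$, $1\le k\le R$, have squared norms at most $h$. They satisfy $\langle a_r,a'_k\rangle=1\{r\le k\}$.

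A nonincreasing sequence in $[0,1]^R$ is a convex combination of these indicators and zero. It therefore equals $(\langle a_r,\zeta\rangle)_r$ for some $\zeta$ with $\|\zeta\|^2\le h$. For each $s$, the sequence

$$\frac{\omega_{rs}}{\omega_r}=\sqrt{\frac{\lambda_s}{\lambda_{R+1}}}\;\frac{\lambda_r-\lambda_{R+1}}{\lambda_r-\lambda_s}$$

is of this kind, with a vector $\zeta_s$. Take $w_r=h^{1/2}\omega_ra_r$ and $u_s=h^{-1/2}\zeta_s$.

Similarly, $\omega_{rs}/\omega_s\in[0,1]$ is nondecreasing in $r$, so it equals $\langle a_{R+1-r},\zeta'_s\rangle$ with $\|\zeta_s'\|^2\le h$. Take $u_r=h^{-1/2}a_{R+1-r}$ and $w_s=h^{1/2}\omega_s\zeta'_s$.

(b) Let $q=\lambda_{R+1}/\lambda_R$, so that $t_j\le q$. The numbers $\nu_k=G^{-1/2}b_kq^k$, $k\ge0$, sum to one. Put $y_r=\lambda_R/\lambda_r$ and $y_s=\lambda_s/\lambda_{R+1}$, both in $(0,1]$. Define

$$u_j=(\nu_k^{1/2}y_j^{k+1/2})_{k\ge0},\qquad w_j=(\nu_k^{-1/2}t_j^{k+1/2})_{k\ge0}.$$

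Both inner products in (2.1) equal $\sum_k(\lambda_s/\lambda_r)^{k+1/2}=\omega_{rs}$. Moreover $\|u_j\|\le1$ and

$$\|w_j\|^2\le G^{1/2}t_j\sum_{k\ge0}t_j^k/b_k\le2G^{1/2}t_j(1-t_j)^{-3/2}.\qquad∎$$

## Appendix C. Proofs for Section 3

### C.1. Proof of Lemma 5

Let $\mathcal A=\hat{\mathcal C}-\mu I$, $\mathcal R_t=(\mathcal A-\mathrm it)^{-1}$ and $F=\mathcal D^{-1/2}\mathcal E\mathcal D^{-1/2}$. For $k\ge1$ define

$$T_k=\frac{(-1)^k}{2\pi}\int_{\mathbb R}\mathcal R_t\mathcal D^{1/2}\,F(\mathcal D\mathcal R_tF)^{k-1}\,\mathcal D^{1/2}\mathcal R_t\,dt .$$

We have $\|\mathcal D\mathcal R_t\|\le1$, and $\int\|\mathcal D^{1/2}\mathcal R_{\pm t}x\|^2dt=\pi\|x\|^2$ for every $x$. The Cauchy–Schwarz inequality gives $\|T_k\|\le\eta^k/2$. Integrating entrywise shows that $T_1=L_R(\mathcal E)$.

Let $\eta\le1/2$. Since $\mathcal A-\eta\mathcal D\preceq\mathcal A+\mathcal E\preceq\mathcal A+\eta\mathcal D$, the operator $\mathcal A+\mathcal E$ is invertible with exactly $R$ positive eigenvalues. For real $a\neq0$,

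$$1\{a>0\}=\frac12+\frac1{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{dt}{a-\mathrm it}.$$

Apply this to $\mathcal A+\mathcal E$ and $\mathcal A$, and expand the perturbed resolvent in its Neumann series. The result is $\tilde{\mathcal P}-\hat{\mathcal P}=\sum_{k\ge1}T_k$. Summing the bounds from $k=1$ and from $k=2$ proves the lemma. ∎

### C.2. Proof of Theorem 6

Write $B=B(p)$, $V=V(p)$ and $\varepsilon=\sqrt{GB\ell/C}$. Two orthogonal projections are at distance at most one, so we may assume $\varepsilon\le1/5$. For a random index $n\sim p$, let $z_j=\xi_{nj}/\sqrt{Np_n}$. Then $\mathbb Ez_jz_k=1\{j=k\}$.

*The remainder.* Apply Lemma 12 to $y=(\kappa_j^{1/2}z_j)_j$, with $\kappa=2G$ and $x=\ell$. This is allowed by (2.2). With probability at least $1-\delta/2$,

$$\eta\le2\varepsilon+\tfrac23\varepsilon^2\le2.2\,\varepsilon<\tfrac12 .$$

Lemma 5 now gives the second bound of the theorem. It also gives $\|\tilde{\mathcal P}-\hat{\mathcal P}\|\le\|L_R(\mathcal E)\|+5\varepsilon^2$.

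*The linear term.* We have $\|L_R(\mathcal E)\|=\|C^{-1}\sum_iZ_i\|$, where the $Z_i$ are independent copies of the centered matrix

$$Z=(\omega_{rs}z_rz_s)_{r,s}.\tag{C.1}$$

Set $W=2V\log(4/\delta)$. Since $\ell_j\le2h_j\log(4/\delta)$, we have $\sum_j\ell_jf_jz_j^2\le W$ surely. For a unit vector $a\in\mathbb R^R$, the factorization (2.1) gives

$$a^TZH_2Z^Ta=\sum_s\ell_sz_s^2\Big\langle\sum_ra_rz_ru_r,\,w_s\Big\rangle^2\le W\Big\|\sum_ra_rz_ru_r\Big\|^2 .$$

The right side has expectation $W\sum_ra_r^2\|u_r\|^2\le W$. Thus $\mathbb EZH_2Z^T\preceq WI$. The second factorization in (2.1) gives $\mathbb EZ^TH_1Z\preceq WI$ in the same way.

Finally, $\omega_{rs}^2\le f_s$, $\ell_r\le2\ell$ and $\sum_rz_r^2\le B$. Hence

$$\|H_1^{1/2}ZH_2^{1/2}\|^2\le\sum_{r,s}\ell_r\ell_sf_sz_r^2z_s^2\le2\ell BW\le CW .$$

By Lemma 13, $\|L_R(\mathcal E)\|\le\sqrt{8V\log(4/\delta)/C}$ with probability at least $1-\delta/2$. A union bound completes the proof. ∎

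### C.3. Proof of Theorem 8

Let $\gamma(\Omega)$ be the minimum of $\sum_s\|w_s\|^2$ over factorizations $\omega_{rs}=\langle u_r,w_s\rangle$ with $\|u_r\|\le1$. Then $\Gamma=\gamma(\Omega)+\gamma(\Omega^T)$. We need one direction of the known duality for this norm (see Nikolov and Tang, 2023; Lebeda, Nikolov and Tang, 2025), and include its proof.

**Lemma 14.** There is a unit vector $a$ with $\|\operatorname{diag}(a)\Omega\|_1^2\ge\gamma(\Omega)$.

*Proof.* For $S\succ0$, the factorization $\Omega=S^{1/2}\cdot S^{-1/2}\Omega$ shows that $\gamma(\Omega)\le\max_rS_{rr}\cdot\operatorname{tr}(S^{-1}\Omega\Omega^T)$. The arithmetic–geometric mean inequality and Sion's minimax theorem give

$$2\gamma(\Omega)^{1/2}\le\max_\nu\inf_{S\succ0}\big\{\operatorname{tr}(\operatorname{diag}(\nu)S)+\operatorname{tr}(S^{-1}\Omega\Omega^T)\big\},$$

where $\nu$ ranges over probability vectors. For $t>0$ put $A=(\operatorname{diag}(\nu)+tI)^{1/2}$, $U=(A\Omega\Omega^TA+tI)^{1/2}$ and $S=A^{-1}UA^{-1}$. Each of the two traces is at most $\operatorname{tr}U$. As $t\to0$, this tends to $\|\operatorname{diag}(\nu)^{1/2}\Omega\|_1$. Take $a_r=\nu_r^{1/2}$ at the maximizing $\nu$. ∎

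*Reduction to the linear term.* We always have $\|\tilde{\mathcal P}-\hat{\mathcal P}-L_R(\mathcal E)\|\le5\eta^2$. Indeed, for $\eta>1/2$ the left side is at most $1+\eta/2$. Integrating the tail in Lemma 12 gives, for $C\ge B(p)\log(24d)$,

$$\big(\mathbb E\|\tilde{\mathcal P}-\hat{\mathcal P}-L_R(\mathcal E)\|^2\big)^{1/2}\le c\,G\,B(p)\log(24d)/C.\tag{C.2}$$

The central limit theorem and bounded fourth moments then show that the limit defining $\mathfrak M$ equals $\mathbb E\|\Xi\|^2$. Here $\Xi$ is the centered Gaussian matrix with the covariance of $Z$ in (C.1).

*Constructing datasets.* Suppose $\phi_1,\dots,\phi_N\in\mathbb R^J$ satisfy $\sum_n\phi_n\phi_n^T=I$. Then the scores $\xi_n=\sqrt N\phi_n$ define a dataset with the prescribed eigenvalues. Repeating all curves equally often makes $N$ arbitrarily large and changes no average over the data. Below, $e_j$ denotes a coordinate vector.

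(a) Assume $\gamma(\Omega)\ge\Gamma/2$; otherwise exchange the roles of rows and columns. Take $a$ from Lemma 14. The singular value decomposition gives a matrix $O$ with $\|O\|\le1$ and $\sum_{r,s}a_r\omega_{rs}O_{rs}=\|\operatorname{diag}(a)\Omega\|_1$. Use the vectors

$$2^{-1/2}(Oe_s,\ \pm e_s)\quad(s>R),\qquad\big((I-OO^T)^{1/2}e_r,\ 0\big)\quad(r\le R).$$

Their outer products sum to the identity. The weights $1/(Np_n)$ cancel in the first moment of $\|Z^Ta\|$. So for every $p>0$,

$$\mathbb E\|Z^Ta\|=\sum_s\Big|\sum_ra_r\omega_{rs}O_{rs}\Big|\ge\gamma(\Omega)^{1/2}.$$

Therefore $C\,\mathbb E\|L_R(\mathcal E)\|^2\ge\mathbb E\|Z^Ta\|^2\ge\Gamma/2$. Combine this with (C.2).

(b) The lower bound follows from (a). For the upper bound, apply Corollary 7(a) to $p_n=(p_n^{\rm Gap}+1/N)/2$ and let $C\to\infty$. This gives $\mathbb P\{\|\Xi\|^2>32\Gamma^*\log(4/\delta)\}\le\delta$ for all $\delta\in(0,1)$. Hence $\mathbb E\|\Xi\|^2\le c\Gamma^*$.

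(c) Define the *paired dataset* by the vectors $2^{-1/2}(e_{R+1-m}\pm e_{R+m})$ for $m\le\min(R,J-R)$, together with $e_j$ for each remaining $j$. Let $\pi_m$ be the total probability of the curves in pair $m$, and write $\bar\omega_m=\omega_{R+1-m,R+m}$.

A draw from pair $m$ affects only the entry $(R+1-m,R+m)$ of $Z$. This entry has absolute first moment $\bar\omega_m$. By the Cauchy–Schwarz inequality, its variance satisfies $\sigma_m^2\ge\bar\omega_m^2/\pi_m$.

These entries are uncorrelated and lie in distinct rows and columns. So $\|\Xi\|=\max_m\sigma_m|\zeta_m|$ with independent standard normal $\zeta_m$. Let $k(m)$ be the rank of $\sigma_m$ in decreasing order. The standard lower bound for a Gaussian maximum gives $c\,\mathbb E\|\Xi\|^2\ge\sigma_m^2(1+\log k(m))$. Multiplying by $\pi_m$ and summing,

$$c\,\mathbb E\|\Xi\|^2\ge\sum_m\bar\omega_m^2(1+\log k(m))\ge\sum_m\bar\omega_m^2(1+\log m).$$

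The last step is the rearrangement inequality, since $\bar\omega_m$ is nonincreasing. ∎

### C.4. Proof of Theorem 9

We first show that i.i.d. nonzero real variables $Y_1,\dots,Y_k$ satisfy

$$\mathbb P\Big(T\ge\frac1{\sqrt{32k}}\Big)\ge\frac3{64},\qquad T=\frac{|\sum_iY_i|}{\sum_i|Y_i|}.\tag{C.3}$$

Generate $2k$ copies, match them in pairs uniformly at random, and keep one from each pair by a fair coin. The kept values are again i.i.d. Condition on the $2k$ values, and let $s_1$ and $s_2$ be their sum and their sum of squares.

The kept sum is $S=s_1/2+\sum_i\pm D_i$, where the $D_i$ are the half-differences within pairs. Given the matching, $S$ has second moment $Q=s_1^2/4+\sum_iD_i^2$ and fourth moment at most $3Q^2$. By the Paley–Zygmund inequality, $S^2\ge Q/4$ with probability at least $3/16$.

We have $\sum_iD_i^2\le s_2/2$. Averaging over matchings,

$$\mathbb EQ=\frac{s_1^2}4+\frac{2ks_2-s_1^2}{4(2k-1)}\ge\frac{s_2}4 .$$

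If $s_1^2\ge s_2/2$, then $Q\ge s_2/8$ surely. Otherwise $Q\le5s_2/8$, which forces $\mathbb P(Q\ge s_2/8)\ge1/4$. Since $(\sum_i|Y_i|)^2\le ks_2$, this proves (C.3).

Now use the paired dataset, and let $k$ count the draws from pair $1$. The plane spanned by $\theta_R,\theta_{R+1}$ is invariant under $\tilde{\mathcal C}$. If $\tilde{\mathcal P}$ restricts to $0$ or $I$ on this plane, the error is one. This happens in particular when $k=0$.

Given $k\ge1$, the restriction of $\tilde{\mathcal C}$ is proportional to

$$\begin{pmatrix}\lambda_R\sum_i|Y_i|&\sqrt{\lambda_R\lambda_{R+1}}\sum_iY_i\\\sqrt{\lambda_R\lambda_{R+1}}\sum_iY_i&\lambda_{R+1}\sum_i|Y_i|\end{pmatrix}.$$

Here the $Y_i=\pm1/p_{n_i}$ are i.i.d. and carry the sign of the curve drawn. The leading eigenvector makes an angle $\varphi$ with $\theta_R$, where $\tan2\varphi=2\omega T$. So in all cases,

$$\|\tilde{\mathcal P}-\hat{\mathcal P}\|\ge\sin\varphi\ge\frac{\omega T}{\sqrt{1+4\omega^2T^2}}\ge\frac{\min\{1,\omega T\}}{\sqrt5}.$$

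By Markov's inequality, $k\le2C\pi_1$ with probability at least $1/2$. With (C.3), the error is at least $\frac1{18}\min\{1,\omega/\sqrt{C\pi_1}\}$ with probability at least $3/128>1/50$.

Always $\pi_1\le1$. Uniform sampling has $\pi_1=2/J\le 2/(R+1)$. A monotone rule has

$$\pi_1=\frac{\psi(\lambda_R)+\psi(\lambda_{R+1})}{\sum_j\psi(\lambda_j)}\le\frac2{R+1}.\qquad∎$$

### C.5. Proof of Corollary 10

By Theorem 8 and Lemma 2, $\omega^2/2\le\mathfrak M\le c\Gamma^*$.

(a) We have $(R+1)/\alpha\le G\le R+1$ and $\omega^2=G^2\lambda_{R+1}/\lambda_R\asymp R^2$. Also $1-t_j\ge m_j/(2R)$ and $\sum_st_s\le R/(\alpha-1)$, so $d\asymp R$. Lemma 2(b) gives

$$\Gamma^*\lesssim R^2\sum_{m\le R}\frac{1+\log m}{m^{3/2}}+R^{1/2}h\sum_{s>2R}t_s\lesssim R^2 .$$

The bounds $\kappa_r\le2/(1-t_r)$ and $\kappa_s\le2t_s/(1-t_s)$ give $\rho\lesssim Rh$.

(b) Here $G=1/(1-q)$, $t_r=q^{R+1-r}$ and $t_s=q^{s-R}$. Lemma 2(b) gives $\Gamma^*\lesssim\sum_{m\ge1}q^m(1+\log m)\lesssim1$. The claims on $\rho$ and $d$ follow from (2.2) and $d\le R+q/(1-q)$.

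(c) All $\omega_{rs}$ equal $\omega$, so $f_j=\omega^2$ is admissible and optimal. Now apply Theorem 8(c). ∎

## Appendix D. Proof of Proposition 11

Put $\mathcal A=\hat{\mathcal C}-\lambda_RI$ and $\mathcal D_\tau=|\mathcal A|+\tau I$. Since $|\lambda_j-\mu|\ge g/2$,

$$\mathcal D_\tau\succeq\mathcal D/2\quad(\tau\ge g/4),\qquad\mathcal D_\tau\preceq6\mathcal D\quad(\tau\le2g).\tag{D.1}$$

After $k$ rounds, $\tau=2^{-k}\operatorname{tr}\hat{\mathcal C}$. This exceeds $g/4$ for $k\le M$, and it is at most $g/2$ for $k=M$. We prove by induction that

$$\tfrac18\mathcal D_\tau^{-1}\preceq\check{\mathcal D}^{-1}\preceq4\mathcal D_\tau^{-1}.\tag{D.2}$$

Initially $\check{\mathcal D}=\tau I$ and $\tau I\preceq\mathcal D_\tau\preceq2\tau I$, so (D.2) holds.

*One sampling round.* Suppose (D.2) holds at resolution $2\tau$. Since $\mathcal D_\tau\preceq\mathcal D_{2\tau}\preceq2\mathcal D_\tau$, the probability used next satisfies

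$$\langle x_n,\mathcal D_\tau^{-1}x_n\rangle\le64Np_n\operatorname{tr}(\hat{\mathcal C}\mathcal D_\tau^{-1})\le128\rho Np_n .$$

Apply Lemma 12, conditionally on earlier rounds, to $y=\mathcal D_\tau^{-1/2}x_n/\sqrt{Np_n}$ with $\kappa=4G$ and $x=\ell'$. Except with probability $\delta/(2M)$, the new pilot satisfies

$$\pm(\check{\mathcal C}-\hat{\mathcal C})\preceq\bar\eta\,\mathcal D_\tau,\qquad\bar\eta=c\sqrt{G\rho\ell'/C}.\tag{D.3}$$

By the choice of $c_0$, we may take $M\bar\eta^2$ below any fixed absolute constant. In particular $\bar\eta\le1/12$. The maps $\lambda\mapsto\lambda\pm\bar\eta(|\lambda-\lambda_R|+\tau)$ are increasing, so the min–max principle gives

$$|\check\lambda_j-\lambda_j|\le\bar\eta(|\lambda_j-\lambda_R|+\tau).\tag{D.4}$$

Thus $\check{\mathcal A}=\check{\mathcal C}-\check\lambda_RI$ satisfies $\pm(\check{\mathcal A}-\mathcal A)\preceq2\bar\eta\mathcal D_\tau$.

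*Stability of the scores.* For $t\ge\tau$ let $\mathcal R_t=(\mathcal A-\mathrm it)^{-1}$ and $\check{\mathcal R}_t=(\check{\mathcal A}-\mathrm it)^{-1}$. Scalar inequalities give

$$\|\mathcal D_\tau\mathcal R_t\|\le\sqrt2,\qquad\|\mathcal D_\tau^{1/2}\mathcal R_t\|^2\le\sqrt2/t,\qquad\mathcal R_t^*\mathcal R_t\preceq3(\mathcal D_\tau^2+t^2)^{-1}.$$

By the Neumann series, $\check{\mathcal R}_t-\mathcal R_t=\mathcal R_t\mathcal D_\tau^{1/2}U_t\mathcal D_\tau^{1/2}\mathcal R_t$ with $\|U_t\|\le4\bar\eta$. Hence, for every $x$,

$$\|(\check{\mathcal R}_t-\mathcal R_t)x\|^2\le\frac{c\bar\eta^2}{t}\big\langle x,\mathcal D_\tau(\mathcal D_\tau^2+t^2)^{-1}x\big\rangle.\tag{D.5}$$

An eigenvalue $a$ of $\mathcal D_\tau$ has $a/\tau\le1+2^M$. Therefore

$$\int_\tau^\infty\frac{a\,dt}{t(a^2+t^2)}=\frac{\log(1+a^2/\tau^2)}{2a}\le\frac{cM}a .$$

It follows that $\int_\tau^\infty\|(\check{\mathcal R}_t-\mathcal R_t)x\|^2dt\le\frac14\langle x,\mathcal D_\tau^{-1}x\rangle$. On the other hand, the inequalities $(|a|+t)^2/2\le a^2+t^2\le(|a|+t)^2$ for real $a$ give

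$$\langle x,\mathcal D_\tau^{-1}x\rangle\le\int_\tau^\infty\|\mathcal R_tx\|^2dt\le2\langle x,\mathcal D_\tau^{-1}x\rangle .$$

The same holds for $\check{\mathcal D}$ and $\check{\mathcal R}_t$. The triangle inequality in $L^2(dt)$ now yields (D.2) at resolution $\tau$. So, with probability at least $1-\delta/2$, (D.2)–(D.5) hold in every executed round up to the $M$-th.

*Stopping.* By (D.4), $|\check\lambda_R-\check\lambda_{R+1}-g|\le\bar\eta(g+2\tau)$. The algorithm therefore stops by round $M$, and it can stop only when $\tau\le2g$. At that time $\mathcal D_\tau$, $\check{\mathcal D}$ and $\mathcal D$ are comparable up to absolute constants. The first component of the output $p$ then gives $B(p)\le c\rho$. By (D.1), (D.3) and Lemma 5, we also have $\|\check{\mathcal P}-\hat{\mathcal P}\|\le6\bar\eta$.

*The output probability.* Let $(\Pi,\check\Pi)$ be either $(\hat{\mathcal P},\check{\mathcal P})$ or $(I-\hat{\mathcal P},I-\check{\mathcal P})$. Put

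$$s_n=\|\Pi\mathcal D^{-1}x_n\|^2,\qquad\check s_n=\|\check\Pi\check{\mathcal D}^{-1}x_n\|^2,\qquad\varepsilon_n=\bar\eta^2g^{-1}\langle x_n,\mathcal D^{-1}x_n\rangle .$$

Up to absolute constants, $s_n\asymp\|\Pi\mathcal R_\tau x_n\|^2$ and $\check s_n\asymp\|\check\Pi\check{\mathcal R}_\tau x_n\|^2$. By (D.5) at $t=\tau$,

$$\|\check\Pi\check{\mathcal R}_\tau x_n-\Pi\mathcal R_\tau x_n\|\le\|(\check{\mathcal R}_\tau-\mathcal R_\tau)x_n\|+6\bar\eta\|\mathcal R_\tau x_n\|\le c\,\varepsilon_n^{1/2}.$$

Thus $s_n\le c(\check s_n+\varepsilon_n)$ and $\check s_n\le c(s_n+\varepsilon_n)$. The output satisfies $\check s_n\le3p_n\sum_m\check s_m$ and $\varepsilon_n\le cp_n\sum_m\varepsilon_m$. It follows that

$$\frac{s_n}{Np_n}\le c\Big(\frac1N\sum_ms_m+\frac{\bar\eta^2\rho}{g}\Big).$$

Multiply this by $\lambda_{R+1}$ for $\Pi=\hat{\mathcal P}$ and by $\lambda_R$ for $\Pi=I-\hat{\mathcal P}$, and add. Within a factor of four,

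$$\lambda_{R+1}\|\hat{\mathcal P}\mathcal D^{-1}x_n\|^2+\lambda_R\|(I-\hat{\mathcal P})\mathcal D^{-1}x_n\|^2\asymp\sum_j\omega_j^2\xi_{nj}^2 ,$$

and the right side has average $v$. With the weights of Lemma 2(a), we obtain $V(p)\le ch^3(v+G\rho\bar\eta^2)$. Theorem 6, applied to the fresh draws with $\delta/2$ in place of $\delta$, completes the proof. ∎
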